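# A Short Proof of the Constant Factor Approximation for Truncated Linear Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta and Tardos showed that local search with minimum cuts gives a 4-approximation for metric labeling with the truncated linear metric $\min\{M,|i-j|\}$, where $M$ is a positive integer. We give a short, self-contained proof of this result using a simpler local step. The step treats "keep the current label" as one more point on a line, and so becomes an ordinary labeling problem for the untruncated metric. The analysis then reduces to comparing two translates of a single function.

We prove that every local optimum is within a factor 4 of the optimum. For integer costs and weights, we also recover the original bound on the number of iterations. Changing one parameter gives the known factor $2+\sqrt2$. The proof covers the original flow network as well, once that network lets every object keep its label, and we show that this correction is needed.

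## 1 Introduction

Many classification tasks ask for labels that fit the data at each object and also vary little between related objects. Kleinberg and Tardos [KT] formalized this as the metric labeling problem. This paper gives a simpler proof of the theorem of Gupta and Tardos [GT] on the truncated linear metric.

**The Metric Labeling Problem.** The input consists of a graph $G=(P,E)$ on a set of objects, a label set $L=\{1,\dots,l\}$ with a metric $d$, assignment costs $c(p,a)\ge0$, and edge weights $w_e\ge 0$. We seek a labeling $f:P\to L$ that minimizes

$$Q(f)=\sum_{p\in P}c(p,f(p))+\sum_{e=\{p,q\}\in E}w_e\,d(f(p),f(q)).$$

We write $f^*$ for an optimal labeling and $Q^*$ for its cost.

**The Truncated Linear Metric.** Throughout, $d(a,b)=\min\{M,|a-b|\}$ for a positive integer $M$. We may assume $M\le l$, since lowering a larger $M$ to $l$ does not change $d$. This metric is used in image restoration and stereo vision, where gradual changes should be cheap and a sharp boundary should have bounded cost.

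**Previous Results.** For the untruncated metric, Boykov, Veksler and Zabih [BVZ1] and Ishikawa and Geiger [IG] found optimal labelings with one minimum cut. For $M=1$, the expansion moves of [BVZ2] give a factor of 2. Gupta and Tardos [GT] combined these methods by letting objects move into an interval of $M$ labels, and obtained a factor of 4.

Chekuri, Khanna, Naor and Zosin [CKNZ] improved the factor to $2+\sqrt2$ by rounding a linear program with intervals of length about $\sqrt2M$. Kumar, Veksler and Torr [KVT] matched this with minimum cuts, and Kumar and Dokania [KD] related such moves to rounding procedures in general.

The local step closest to ours is that of Pansari and Kumar [PK, Section 6.1]. They represent keeping a label by an extra label 0, and charge $M$ plus an offset for an edge with exactly one end at 0. An edge with both ends at 0 is charged its current cost. Their pairwise cost is therefore not a metric, and their network, like that of [GT], uses auxiliary vertices. The analyses in [GT, KVT, PK] sum over a random partition of the labels into intervals, and classify the edges by how their optimal labels meet each interval.

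**Our Results.** We prove that a local optimum costs at most $4Q^*$ (Theorem 3.4). For integer costs and weights, we show that $O((l/M)(\log Q_0+\log\epsilon^{-1}))$ minimum cuts give expected cost at most $(4+\epsilon)Q^*$, where $Q_0$ is the initial cost (Theorem 3.5 and the remark after it). These are the guarantees of [GT]. The interval length is a parameter of the proof, and a second choice of it replaces 4 by $2+\sqrt2$.

The simplification comes from two observations.

- If the current cost of each edge is split between its ends, a local step becomes a labeling problem on a line. We need no edge gadgets, and the network does not depend on which current labels lie in the interval.
- On this line, the moves suggested by $f^*$ are translates of one function. Its total variation and its sum give the approximation factor, with no partitions or classes of boundary edges.

Interval moves, averaging over shifts, and the convergence argument are from [GT]. The network for the line is from [BVZ1, IG], and the length $\sqrt2M$ is from [CKNZ]. Splitting edge costs between endpoints and embedding into $\ell_1$ by shifted functions are both familiar devices. Our contribution is their use in the two observations above.

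The proof occupies Sections 2–3.2 and relies on no outside result except that minimum cuts can be found in polynomial time. Section 3.3 relates it to the original moves of [GT].

## 2 Approximation with shifted line metrics

Fix an integer $K\ge M$, the interval length, and put

$$\rho=2+\max\left\{\frac{2(M-1)}{K},\ \frac{K-1}{M}\right\}.$$

For $K=M$ we have $\rho=4-2/M<4$. For $K=\lceil\sqrt2M\rceil$, both terms in the maximum are less than $\sqrt2$, so $\rho<2+\sqrt2$.

Define the *ramp* $\varphi:\mathbb Z\to\mathbb Z$ by

$$\varphi(t)=\begin{cases}M+t&\text{if }0\le t<K,\\ 0&\text{otherwise.}\end{cases}$$

Each shift $r$ places the labels on a line by $a\mapsto\varphi(a-r)$. The following lemma bounds the total stretch of these placements.

**Lemma 2.1** *For all labels $a$ and $b$,*

$$\sum_{r\in\mathbb Z}|\varphi(a-r)-\varphi(b-r)|\ \le\ \rho K\,d(a,b).$$

**Proof:** The left side is the $\ell_1$ distance between two translates of $\varphi$. The ramp rises monotonically from 0 to $M+K-1$ and then drops to 0, so consecutive translates are at distance $2(M+K-1)\le\rho K$. By the triangle inequality, the left side is at most $\rho K|a-b|$. It is also at most $2\sum_t\varphi(t)=K(2M+K-1)\le\rho KM$. The smaller of these two bounds is $\rho K\,d(a,b)$. ∎

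## 3 The local search algorithm

Let $R=\{2-K,\dots,l\}$, and for $r\in R$ let $I_r=\{r,\dots,r+K-1\}\cap L$. Every label lies in exactly $K$ of these intervals.

Given the current labeling $f$, define the *share* of an object $p$ to be

$$\pi(p)=c(p,f(p))+\frac12\sum_{e=\{p,q\}\in E}w_e\,d(f(p),f(q)),$$

where the sum is over the edges at $p$. The shares add up to $Q(f)$.

A *placement* $x$ for the interval $I_r$ puts each object $p$ at a point $x(p)$ of the real line, in one of two ways.

- It may put $p$ at the point $0$. Then $p$ pays $\pi(p)$ and keeps the label $f(p)$.
- It may put $p$ at the point $M+a-r$, for some $a\in I_r$. Then $p$ pays $c(p,a)$ and receives the label $a$.

Both options are open to every object. Let $f_x$ be the resulting labeling, and define the cost of the placement by

$$F_r(x)=\sum_{p\in P}(\text{payment of }p)+\sum_{e=\{p,q\}\in E}w_e\,|x(p)-x(q)|.$$

Write $m_r(f)$ for the minimum of $F_r$. The algorithm starts from any labeling.

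**Algorithm Line-Search:**

> **repeat**
> &emsp; choose $r\in R$ uniformly at random
> &emsp; find a placement $x$ minimizing $F_r$
> &emsp; replace $f$ by $f_x$

Placing every object at 0 costs exactly $Q(f)$, so $m_r(f)\le Q(f)$. The next lemma shows that the new labeling costs at most $m_r(f)$. In particular, the cost never increases.

**Lemma 3.1** *Every placement $x$ satisfies $Q(f_x)\le F_r(x)$.*

**Proof:** The payment of each object includes its assignment cost under $f_x$. It remains to cover the cost of each edge $e=\{p,q\}$.

If both ends are at 0, the edge keeps its old cost, and the shares of $p$ and $q$ each contain half of it. If exactly one end is at 0, then $|x(p)-x(q)|\ge M$. If neither is, then $|x(p)-x(q)|=|f_x(p)-f_x(q)|$. In these last two cases, $w_e|x(p)-x(q)|\ge w_e\,d(f_x(p),f_x(q))$. ∎

### 3.1 The flow network

Minimizing $F_r$ is a labeling problem with the untruncated metric on at most $K+1$ points of a line. We include the standard reduction for completeness.

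**Theorem 3.2 ([BVZ1, IG])** *A placement minimizing $F_r$ can be found by one minimum cut computation, in a network with $O(K|P|)$ vertices and $O(K(|P|+|E|))$ arcs.*

**Proof:** Let $z_0<\dots<z_k$ be the available points. For each object $p$, create a path $s=p_0,p_1,\dots,p_{k+1}=t$, where only $s$ and $t$ are shared between paths. The arc $(p_j,p_{j+1})$ has capacity equal to the payment of $p$ at $z_j$, and its reverse has infinite capacity. For each edge $e=\{p,q\}$ and each $1\le j\le k$, join $p_j$ and $q_j$ in both directions with capacity $w_e(z_j-z_{j-1})$.

An $s$–$t$ cut is finite exactly when its source side meets each path in an initial segment $p_0,\dots,p_{j(p)}$. Finite cuts thus correspond bijectively to placements, by $x(p)=z_{j(p)}$. The path of $p$ contributes the payment of $p$ to the cut. An edge $e=\{p,q\}$ with $j(p)\le j(q)$ contributes

$$\sum_{j(p)<j\le j(q)}w_e(z_j-z_{j-1})=w_e|x(p)-x(q)|.$$

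Hence the capacity of the cut is $F_r(x)$. ∎

### 3.2 The analysis

Let $\theta=K/|R|=K/(l+K-1)$. Since $K\ge M$ and $M\le l$, we have $M/(2l)\le\theta\le1$. Both the approximation factor and the rate of convergence follow from one inequality.

**Lemma 3.3** *For every labeling $f$,*

$$\frac1{|R|}\sum_{r\in R}m_r(f)\ \le\ (1-\theta)\,Q(f)+\theta\rho\,Q^*.$$

**Proof:** Consider the placements $x_r(p)=\varphi(f^*(p)-r)$. The placement $x_r$ gives $p$ its optimal label if that label lies in $I_r$, and puts $p$ at 0 otherwise. As $r$ runs over $R$, the object $p$ therefore pays $c(p,f^*(p))$ exactly $K$ times, and pays $\pi(p)$ the other $|R|-K$ times. Applying Lemma 2.1 to each edge gives

$$\begin{aligned}\sum_{r\in R}F_r(x_r)&\le(|R|-K)\sum_p\pi(p)+K\sum_pc(p,f^*(p))+\rho K\sum_{e=\{p,q\}}w_e\,d(f^*(p),f^*(q))\\&\le(|R|-K)\,Q(f)+\rho K\,Q^*.\end{aligned}$$

Now use $m_r(f)\le F_r(x_r)$ and divide by $|R|$. ∎

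Call $f$ a *local optimum* if there is no $r\in R$ for which the local step lowers its cost.

**Theorem 3.4** *Every local optimum $f$ satisfies $Q(f)\le\rho Q^*$. In particular, $Q(f)\le4Q^*$ when $K=M$, and $Q(f)\le(2+\sqrt2)Q^*$ when $K=\lceil\sqrt2M\rceil$.*

**Proof:** By Lemma 3.1, a local optimum has $Q(f)\le m_r(f)$ for every $r$. Lemma 3.3 then gives $Q(f)\le(1-\theta)Q(f)+\theta\rho Q^*$, which is the claim. ∎

**Theorem 3.5** *Let $\epsilon>0$, and let the initial labeling have cost $Q_0>0$. After $T\ge(2l/M)\ln(Q_0/\epsilon)$ iterations, the expected cost is at most $\rho Q^*+\epsilon$.*

**Proof:** Let $f_t$ be the labeling after $t$ iterations. Conditioning on $f_t$ and applying Lemmas 3.1 and 3.3, we get

$$\mathbf E[Q(f_{t+1})]-\rho Q^*\le(1-\theta)\big(\mathbf E[Q(f_t)]-\rho Q^*\big).$$

Hence $\mathbf E[Q(f_T)]-\rho Q^*\le e^{-\theta T}Q_0\le\epsilon$. ∎

**Remark.** Suppose the costs and weights are integers. If $Q^*>0$, then $Q^*\ge1$, and the bound is at most $(\rho+\epsilon)Q^*$. The case $Q^*=0$ can be recognized and solved directly. It occurs exactly when each component formed by the edges of positive weight has a label that is free for all of its objects.

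For a deterministic algorithm, try all $l+K-1$ values of $r$ in each iteration and take the cheapest result. A minimum is at most an average, so Theorem 3.5 then holds without expectations. With integer data, $K=M$ and $\epsilon=1/2$, this finds in polynomial time a labeling of cost at most $4Q^*+1/2$, and hence at most $4Q^*$.

### 3.3 The original moves

The proofs of Theorems 3.4 and 3.5 use only one property of the local step:

$$\text{given } f \text{ and } r\text{, it returns a labeling of cost at most } m_r(f).\tag{3.1}$$

For $K=M$, our intervals are those of [GT], and each $f_x$ is a local relabeling in their sense. So the best local relabeling satisfies (3.1). *Thus every labeling that no local relabeling improves costs at most $4Q^*$.*

Now consider the network of [GT], and let $i=\min I_r$. Its cuts pay assignment costs exactly. Per unit weight, they charge an edge $\{p,q\}$

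- $d(f(p),f(q))$, if both ends keep their labels;
- $|a-b|$, if the ends take labels $a,b\in I_r$;
- $d(f(p),i)+(b-i)$, if $p$ keeps its label and $q$ takes $b\in I_r$.

Each charge is at least the true distance between the new labels. Each is also at most the corresponding charge in $F_r$; for the third, this follows from $d(f(p),i)\le M$ and $i\ge r$. So the minimum cut satisfies (3.1), and both theorems apply to it, *provided that every object has the option of keeping its label*. To arrange this, give the source arc of every $p$ the capacity $c(p,f(p))$, and use the auxiliary-vertex gadget of [GT] on every edge.

In the version of [GT] that we have used, an object with $f(p)\in I_r$ lacks this option, because its source arc has infinite capacity. An edge with one current label in $I_r$ can then be overcharged even if neither label changes. The proof of Lemma 3.5 of [GT] does not account for this, and the following example shows that the proviso cannot be dropped.

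Let $M=4$ and $l=16$. For $b\in\{4,5,6,7\}$ put $t_b=12$, and for $b\in\{12,13,14,15\}$ put $t_b=4$. Take eight disjoint edges $\{p_b,q_b\}$ of weight 1, with

$$c(p_b,b)=c(q_b,b+1)=c(p_b,t_b)=c(q_b,t_b)=0,\qquad c(q_b,b)=6,$$

and all other assignment costs equal to 100. Then $Q^*=0$. Start from $f(p_b)=b$ and $f(q_b)=b+1$, which costs 8.

The cost of a pair can drop below 1 only if both of its objects move to $t_b$. So only intervals containing 4 or 12 can help, and each of these has the form $\{b-3,\dots,b\}$ for one of the eight values of $b$. For this interval, $p_b$ must take the label $b$ from the interval. Keeping $q_b$ at $b+1$ is then charged $4+3=7$, so the minimum cut moves $q_b$ to $b$ at cost 6. This raises the true cost of that pair by 5, while the other pairs save at most 4 in total. Every move is therefore rejected, and the uncorrected search remains at cost 8 although $Q^*=0$.
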